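# Overflow Probabilities in Markovian Multiclass FIFO Networks: An Efficient Method for Trees and a Hard Network with One Undirected Cycle

Claude

*Autonomous unpublished manuscript*

A network of first-in-first-out (FIFO) queues with several customer classes can have exponentially many states in the buffer size $B$, because the state records the order of the customers. In this paper we ask whether importance sampling, guided by a compactly stored value function, can still estimate overflow probabilities efficiently. We consider a fixed, stable, feedforward network of single-server queues with Poisson arrivals and class-dependent exponential service times. The quantity of interest is the probability that the total population reaches $B$ before the network empties. When the routing graph has no undirected cycle, we construct an estimator that attains relative error $\varepsilon$ from every initial state, including the empty one, in time polynomial in $B$ and $1/\varepsilon$. The degree of the polynomial depends on the number of stations. We then exhibit a six-station network with exactly one undirected cycle in which, when the initial state is part of the input, the probability is NP-hard to approximate within a factor $\exp(B^{1-\alpha})$ for any fixed $\alpha\in(0,1)$. Unless NP $\subseteq$ P/poly, no circuits of polynomial size represent the value function of that network to this accuracy at all states.

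Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: *Queueing theory*; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Rare events, importance sampling, multiclass queues, value function approximation, hardness of approximation

## 1. INTRODUCTION

Buffer overflow in a queueing network is the standard test problem for importance sampling (IS). Parekh and Walrand [1989] proposed a state-independent change of measure for it, and Glasserman and Kou [1995] showed that this proposal can fail. Randhawa and Juneja [2004] showed that it can even have infinite variance, and that combining it with temporal difference (TD) learning restores convergence in mean square. The price is a table with one value for each state. They closed by pointing to multiclass queues, in which $n$ customers of $m$ classes can be ordered in $m^n$ ways, and to networks of such queues. For these huge state spaces they called for methods that combine IS with a compact representation of the value function.

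Their example is one in which simulation has no obvious substitute. A Jackson network with $d$ stations has $O(B^d)$ states below the overflow level $B$. Linear algebra therefore already takes polynomial time, and the samplers of Dupuis et al. [2007], Dupuis and Wang [2009] and Blanchet [2013] compete with that benchmark. The relative accuracy guarantees for TD learning in Cheng and Weare [2024] are polynomial in the number of states. A FIFO network with class-dependent service rates has exponentially many states and, in general, no product form. Sharp asymptotics are known for a single queue [Dabrowski et al. 2009], and IS schemes based on effective bandwidths are known for individual buffers of intree networks [Chang et al. 1994]. We know of no polynomial-time guarantee for population overflow in these networks.

We show that the answer depends on the routing graph. Throughout, the network is fixed, Markovian, feedforward and stable. Our contributions are the following:

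(1) If the routing graph has no undirected cycle, the overflow probability from any state can be estimated to relative error $\varepsilon$ in time $(B/\varepsilon)^{O(d)}$ (Theorem 3.3). We simulate different parts of the network at different local times, so that each queue has to remember only one customer. The resulting chain has a value table of polynomial size, and the table supplies the change of measure. No large deviations analysis is needed.

(2) There is a network with six stations and one undirected cycle in which it is NP-hard to approximate the overflow probability from a given state within a factor $\exp(B^{1-\alpha})$ (Theorem 4.3). A factor $\exp(O(B))$ is trivially attainable.

(3) For that network, no combination of IS, splitting and TD learning achieves this accuracy from all states in polynomial time, unless NP $\subseteq$ BPP. Even with unlimited training, no function approximator computable by circuits of polynomial size achieves it, unless NP $\subseteq$ P/poly (Corollary 4.4).

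Earlier intractability results for queues concern optimal control [Papadimitriou and Tsitsiklis 1999], constrained random walks [Gamarnik 2007] and the stability of deterministic priority networks [Gamarnik and Katz 2009]. Closest in spirit is Bouillard et al. [2010], where worst-case bounds under arbitrary multiplexing are shown to be NP-hard to compute in feedforward networks and tractable in tandems. In each of these papers the system is part of the input. In ours, the stations, routes and rates are fixed once and for all.

Several ingredients of (1) are classical. Local clocks are used in distributed simulation [Chandy and Misra 1979]. Our construction is related to the composition of finite transducers [Elgot and Mezei 1965] and to inference on polytrees [Pearl 1988]. We pass from a fixed time to a first passage time by the union estimator of Karp et al. [1989].

Section 2 sets up the model. Section 3 treats tree networks, and Section 4 constructs the hard network. Section 5 discusses limitations. Two longer proofs are given in the Appendix.

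## 2. MATHEMATICAL FRAMEWORK

There are $d$ single-server FIFO stations and $m$ classes. Class $k$ is served at station $s(k)$ at exponential rate $\mu_k$. It has external Poisson arrivals at rate $\nu_k\ge0$, and $\nu=\sum_k\nu_k>0$. After service, a class $k$ customer becomes class $l$ with probability $b_{kl}$, and otherwise leaves. All parameters are rational. The *routing graph* has an edge $i\to j$ if $b_{kl}>0$ for some classes with $s(k)=i$ and $s(l)=j$. Let $\rho_j$ be the load of station $j$.

ASSUMPTION 2.1. *The routing graph has no directed cycle or loop, and $\rho_j<1$ for all $j$.*

A *tree network* is one whose routing graph has no cycle even when directions are ignored. Single queues and tandem lines are examples, and both merging and splitting are allowed.

A state is $x=(x_1,\dots,x_d)$, where $x_j$ lists the classes at station $j$ in order. Its population is $|x|$, and the empty state is $\emptyset$. In the jump chain, let $\tau_B$ be the first step at which the population is $B$, and let $\tau_0\ge1$ be the first step at which the chain enters $\emptyset$. The value function is
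$$J_B(x)=P_x(\tau_B<\tau_0),\qquad |x|<B.$$
The probability called $P_{Overflow}$ by Randhawa and Juneja [2004] is $J_B(\emptyset)$. The letters $c$ and $C$ denote positive constants that depend only on the network and may change from line to line.

LEMMA 2.2. *Under Assumption 2.1, for all $B$ and all $|x|<B$:*

(a) $J_B(x)\ge c^B$;

(b) $J_B(x)\ge c\,J_B(\emptyset)$;

(c) $P_x(\tau_0>n)\le e^{CB-cn}$ *for all $n$.*

PROOF. Part (a) follows by considering consecutive external arrivals.

For (b), a chain started from $x\ne\emptyset$ passes through a one-customer state before it empties, so it suffices to treat such states. With probability bounded below, the customer proceeds, with no arrivals, to a class from which it may exit. With probability at least $c\nu_k$, a class $k$ customer then arrives and the first customer exits next. The network has not emptied and now holds only the new customer. Since $J_B(\emptyset)$ is the average of $J_B$ over these states with weights $\nu_k/\nu$, part (b) follows.

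Part (c) is proved in Section A.1. □

## 3. IMPORTANCE SAMPLING IN TREE NETWORKS

Fix $B$, a state $x$ with $|x|<B$, and a rational $\varepsilon\in(0,1/4]$.

### 3.1 Slotted Time

Let $\Lambda$ be a rational upper bound on the total jump rate. Set
$$n=\lceil C_1(B+\log(1/\varepsilon))\rceil,\qquad \delta=\frac{\varepsilon}{2n\Lambda},\qquad T=\lceil C_2n/\delta\rceil .$$
Divide time into rounds of $d+m$ slots. Each round has one *service slot* for each station and one *arrival slot* for each class. In the service slot of a station, a class $k$ customer at the head completes service with probability $\delta\mu_k$ and is routed. In the arrival slot of class $k$, a customer arrives with probability $\delta\nu_k$. The process continues after overflow or emptying.

Start this slotted network from $x$. Let $\tilde J$ be the probability that it overflows by slot $T$ and before emptying. Let $\pi_t$ be the probability that its population after slot $t$ is at least $B$, and put $F=\sum_{t\le T}\pi_t$.

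LEMMA 3.1. *Under Assumption 2.1, for suitable $C_1$ and $C_2$,*
$$|\tilde J-J_B(x)|\le3\varepsilon J_B(x),\qquad \tilde J\le F\le CT^2J_B(x).$$

PROOF. Consider a state with total jump rate $q$ and a transition of rate $q_e$. At any position in the round, the probability that this transition is the next jump has the form $\delta q_e\,a/b$. Here $a\in[1-\delta q,1]$ is the probability of no jump before its slot, and $b\in[\delta q(1-\delta q),\delta q]$ is the probability of some jump in a full round. This is within a factor $e^{\pm2\delta\Lambda}$ of $q_e/q$. Hence an event determined by the first $n$ jumps has the same probability in both models up to a factor $e^{\pm\varepsilon}$.

By Lemma 2.2(a) and (c), we can choose $C_1$ so that $P_y(\tau_0>n)$ and $e^{-n}$ are both at most $\varepsilon J_B(y)$ for all $|y|<B$. The slotted probability of overflow before emptying, from any such $y$ and any position in the round, is then at most
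$$e^\varepsilon(1+\varepsilon)J_B(y)\le(1+3\varepsilon)J_B(y).\tag{1}$$
Each round independently contains an external arrival with probability at least $\delta\nu/2$. For large $C_2$, Chernoff's bound shows that the first $T$ slots contain fewer than $n$ jumps with probability at most $e^{-n}$. Thus
$$\tilde J\ge\big(e^{-\varepsilon}(1-\varepsilon)-\varepsilon\big)J_B(x)\ge(1-3\varepsilon)J_B(x).$$

The inequality $\tilde J\le F$ is a union bound. If the population is at least $B$ after slot $t$, then either overflow preceded the first emptying, or the network emptied in some earlier slot and the next busy cycle overflowed. By (1) and Lemma 2.2(b),
$$\pi_t\le2J_B(x)+2TJ_B(\emptyset)\le CTJ_B(x).\qquad\square$$

### 3.2 The Staggered Chain

We now compute $\pi_t$ for a tree network by processing the slots $1,\dots,t$ out of chronological order.

Replace each station $j$ by two vertices $\mathrm{in}_j$ and $\mathrm{out}_j$ joined by an edge, and replace each routing edge $i\to j$ by an edge between $\mathrm{out}_i$ and $\mathrm{in}_j$. The result is a forest. Contracting the routing edges gives another forest, whose vertices we call *groups* and whose edges are the stations. Thus each station joins its *input group* to a different *output group*.

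A service slot belongs to the output group of its station. An arrival slot of class $k$ belongs to the input group of $s(k)$. All arrivals to a station, internal or external, therefore occur in slots of its input group.

The *staggered chain* stores the following:

- For each group, a clock recording its last processed slot. A group is *finished* once all its slots up to $t$ have been processed.
- For each station, a *register* holding at most one customer, with its class and arrival slot.
- For each station $j$, a pointer into $x_j$. Whenever the register is vacant and $x_j$ has unread customers, the next one is loaded with arrival slot $0$.
- A counter equal to $|x|$, plus the external arrivals generated so far, minus the exits generated so far.

One step of the chain is as follows.

(1) Call a station *live* if both its groups are unfinished. Orient each live station toward its output group if its register is full, and toward its input group otherwise.

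(2) Choose the first unfinished group toward which all its live stations point. One exists, because every orientation of a nonempty finite forest has a sink.

(3) Process the next slot $s$ of that group with the probabilities of Section 3.1. In a service slot, the customer in the register counts as the head if its arrival slot is less than $s$. Otherwise the station counts as empty. A customer who completes service vacates the register.

(4) If a customer is sent to station $j$, place it in the register of $j$ with arrival slot $s$. If the output group of $j$ is finished, do not store the customer, but do not count it as an exit.

The register in step (4) is vacant whenever it is needed, since $j$ is then live and points toward its input group. The chain stops after exactly $t$ steps.

LEMMA 3.2. *In a tree network, the staggered chain has $T^{O(d)}$ states. The outcomes it assigns to slots $1,\dots,t$ have the same joint law as in the slotted network. In particular, $\pi_t$ is the probability that its final counter is at least $B$.*

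PROOF. There are $O(d)$ stored items, each with $O(T)$ possible values.

Drive both processes by the same independent uniform variables, one for each slot. The staggered chain chooses its next slot using only variables it has already read. Each variable it reads is therefore a fresh uniform, and the chain has the stated transition probabilities.

We show by induction on the steps that the outcomes agree. This is clear for an arrival slot. Let $s$ be a service slot of $j$. The output group of $j$ is unfinished, so every arrival to $j$ generated so far has been stored. These arrivals were generated by one group, in chronological order. Also, exactly the service slots of $j$ before $s$ have been processed.

If the register is full, it consequently holds the first customer of $j$ who has not left before $s$ in the chronological process. If that customer arrived before $s$, it is at the head. If not, the station is empty at $s$.

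If the register is vacant, then $j$ is not live, since otherwise it would point away from the chosen group. Its input group is therefore finished, and every customer who reaches $j$ by slot $t$ has left before $s$. The station is again empty at $s$. In all cases the outcomes agree. □

### 3.3 The Combined Algorithm and Its Efficiency

Let $p_t$ be the transition matrix of the staggered chain with horizon $t$. Let $\Psi_t(z)$ be the probability, from its state $z$, that the final counter is at least $B$. The algorithm is as follows.

(1) For each $t\le T$, tabulate $\Psi_t$ by the backward recursion $\Psi_t(z)=\sum_{z'}p_t(z,z')\Psi_t(z')$. This gives every $\pi_t$, and hence $F$.

(2) Draw $t$ with probability $\pi_t/F$.

(3) Run the staggered chain under the change of measure
$$p_t'(z,z')=p_t(z,z')\,\Psi_t(z')/\Psi_t(z).$$

(4) Replay the generated outcomes in chronological order. Output $F$ if the population first reaches $B$ in slot $t$ and the network has not emptied earlier. Otherwise output $0$.

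(5) Average independent repetitions of steps (2)–(4).

THEOREM 3.3. *Fix a tree network satisfying Assumption 2.1. Given $B$, a state $x$ with $|x|<B$, and $\varepsilon,\gamma\in(0,1/2)$, one can compute an estimate $\hat J$ with*
$$P\big(|\hat J-J_B(x)|>\varepsilon J_B(x)\big)\le\gamma$$
*in time $(B/\varepsilon)^{O(d)}\log(1/\gamma)$, up to a constant factor depending on the network. Moreover, $J_B(x)$ can be approximated within a factor $O(B^4)$ deterministically in polynomial time.*

PROOF. By Lemma 3.2, step (3) samples the slotted network conditioned on having population at least $B$ after slot $t$. The mean of one output is therefore
$$\sum_{t:\,\pi_t>0}\frac{\pi_t}{F}\cdot F\cdot\frac{P(\text{first overflow in slot }t,\text{ before emptying})}{\pi_t}=\tilde J.$$
Its second moment is $F\tilde J$, which is at most $CT^2\tilde J^2$ by Lemma 3.1. By Chebyshev's inequality and Lemma 3.1, an average of $O(T^2/\varepsilon^2)$ outputs is within $5\varepsilon J_B(x)$ of $J_B(x)$ with probability at least $3/4$. Take a median of $O(\log(1/\gamma))$ such averages, and replace $\varepsilon$ by $\varepsilon/5$.

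We have $T=O(n^2/\varepsilon)$. The tables have $T^{O(d)}$ entries, each a rational number of polynomial length, which gives the time bound. Finally, with $\varepsilon=1/4$ we have $T=O(B^2)$, and Lemma 3.1 gives $J_B(x)/4\le F\le CB^4J_B(x)$. □

## 4. A HARD NETWORK WITH ONE CYCLE

On a cycle, the orientation in Section 3.2 need not have a sink. We now show that a single cycle can make the problem itself intractable. The notation introduced in Section 3 is not used again.

### 4.1 The Network

The network $\mathcal N^*$ has stations U, V, S, D, G and H, and edges
$$\mathrm{U}\to \mathrm{S},\quad \mathrm{V}\to \mathrm{S},\quad \mathrm{S}\to \mathrm{D},\quad \mathrm{D}\to \mathrm{G},\quad \mathrm{S}\to \mathrm{G},\quad \mathrm{G}\to \mathrm{H}.$$
Its only undirected cycle is S–D–G. All routes are deterministic.

*Light* customers arrive at H at rate $10$, have mean service time $1/20$, and then leave. Every other customer enters at U or V, has mean service time $1/2$ there, and continues as in Table I.

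**Table I.** Remaining routes, with mean service times in parentheses

| Type | Route after U or V |
|---|---|
| filler | leaves |
| blocker | S (1/2) |
| loader | S (1/2), D (1) |
| direct$_\sigma$, $\sigma\in\{-1,0,1\}$ | S (1/2), G $(1/2+\sigma/4)$ |
| echo$_\sigma$, $\sigma\in\{-1,0,1\}$ | S (1/2), D (1), G $(1/2+\sigma/4)$ |
| heavy | S (1/2), G (1), H (19/2) |

These twenty routes have equal arrival rates, summing to $10^{-6}$. Every load is below $0.51$, so Assumption 2.1 holds. Put $\kappa=4-10^{-6}$, the net rate at which U and V together drain while both are busy.

The construction works as follows. While S serves a long run of blockers, a race between U and V writes a random word behind them, and the word encodes a guess at a coloring of a graph. Station S then releases the word. Half of it reaches G directly, and half arrives after a nearly constant delay at D. Any error in the coloring makes G idle longer. This postpones a batch of heavy customers who block H and cause a population peak. A later peak is lower, because more fillers have left by then.

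### 4.2 Encoding a Planar Graph

Deciding whether a planar graph $\Gamma$ is 3-colorable is NP-complete [Garey et al. 1976]. In polynomial time, a planar graph can be drawn on a grid with linearly many rows and columns as follows [Rosenstiehl and Tarjan 1986; Tamassia and Tollis 1986]. The vertices are disjoint horizontal segments. Each edge is a vertical segment that joins the segments of its two ends and meets no other vertex.

Pad the grid to rows $0,\dots,n$, numbered from the top, and columns $1,\dots,n$, with $n$ large. For a fixed integer $r\ge67$, set
$$K=10n^r,\quad \Delta=6nK,\quad L=8n\Delta,\quad N=(n+1)L,$$
$$R=192n^3,\quad M=n^{38}K,\quad T=2n^2M.$$

Partition the grid sites into *cells*. Each vertex segment is a cell, and each remaining site is a cell by itself. Number the cells $1,\dots,I$ row by row, from left to right. Then $I\le2n^2$.

Along each edge of $\Gamma$, consecutive sites are joined by *links*. Each link has a *forbidden set*. For the first link of the edge it is $A_{\ne}$, and for the others it is $A_=$, where
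$$A_{\neq}=[-\Delta+2K,\ \Delta-2K],\qquad A_{=}=[-2\Delta,-2K]\cup[2K,2\Delta].$$

Assign to the site in row $a$ and column $b$ the *window* of length $8\Delta$ starting at $aL+8\Delta(b-1)$. These windows tile $[0,N]$. Let $\psi_A(s)=(1-\operatorname{dist}(s,A)/K)^+$. We define functions $f$ and $f'$ on $[0,N]$. For a link with forbidden set $A$, put

- $f=\psi_A(s-3\Delta)$ on the window of its lower site;
- $f'=\psi_{\{0\}}(s-3\Delta)$ on the window of its upper site.

Here $s$ is measured from the start of the window. Elsewhere the functions are zero. Both vanish on the last $2\Delta$ of every window.

Given *shifts* $p\in\{0,\dots,2\Delta\}^I$, obtain $f_p$ and $f'_p$ by sliding the parts of $f$ and $f'$ in cell $i$ to the right by $p_i$. Every nonzero piece stays in its own window. Define
$$h(p)=\max_{L\le t\le N}\big(f_p(t)+f'_p(t-L)\big)\in[0,2].$$

LEMMA 4.1. *If $\Gamma$ is 3-colorable, then $h(p)\le1$ for some $p\in\{0,\Delta,2\Delta\}^I$. Otherwise $h(p)=2$ for all $p$.*

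PROOF. Consider a link with forbidden set $A$, upper cell $i$ and lower cell $j$. On the lower window, the sum defining $h$ equals
$$\psi_A(s-3\Delta-p_j)+\psi_{\{0\}}(s-3\Delta-p_i).$$
It attains $2$ if $p_i-p_j\in A$. It is at most $1$ if $p_i-p_j$ is at distance at least $2K$ from $A$. On a window with no link to the row above, the sum is zero.

Given a proper coloring by $0,1,2$, color the interior sites of each edge like its lower end, and color unused sites $0$. Let $p_i$ be $\Delta$ times the color. Then $h(p)\le1$.

Conversely, suppose $h(p)<2$. Shifts differ by less than $2K$ across each $A_=$ link, and by more than $\Delta-2K$ across each $A_{\ne}$ link. An edge has at most $n$ links, so the shifts of adjacent vertices differ by more than $\Delta-2nK=2\Delta/3$. Cutting $[0,2\Delta]$ into three equal intervals gives a proper coloring. □

We next translate $f$ and $f'$ into customers. For $t=1,\dots,N$, *pair* $t$ is a direct$_\sigma$ customer followed by an echo$_{\sigma'}$ customer, where
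$$\sigma=-K\big(f(t)-f(t-1)\big),\qquad \sigma'=-K\big(f'(t)-f'(t-1)\big).\tag{2}$$
In row $0$, replace the direct customers by blockers. In row $n$, replace the echo customers by loaders.

The last $2\Delta$ pairs of a cell have $\sigma=\sigma'=0$. Their $4\Delta$ customers are the *spacers* of the cell. Its other customers, at most $2L$ in number, form its *pattern*. Moving $p_i$ spacer pairs in front of the pattern in each cell $i$ gives the *ideal word* for $p$. This word satisfies (2) with $f_p$ and $f'_p$ in place of $f$ and $f'$.

Let $a_i=(i-\tfrac12)M$. The initial state $x_\Gamma$ is as follows.

- U holds $60T$ customers. The spacers of cell $i$ occupy, in order, positions $a_i+R,\ a_i+2R,\dots,a_i+4\Delta R$. All others are fillers.
- V holds $60T$ customers. The pattern of cell $i$ occupies consecutive positions starting at $a_i$. Starting at position $T+1$ come $2N$ direct$_1$ customers, called the *trailer*, followed by $T$ heavy customers. All others are fillers.
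- S holds $6T$ blockers followed by $2L$ loaders.
- D, G and H are empty.

Thus $|x_\Gamma|=126T+2L$. This state is reachable from $\emptyset$ without exceeding that population.

### 4.3 Hardness of Approximation

Let $\Pi$ be the largest population attained before the network first empties, so that $J_B(x_\Gamma)=P(\Pi\ge B)$. Put $\beta=2^{-K/n^6}$.

PROPOSITION 4.2. *For all large $n$, the network started from $x_\Gamma$ can be constructed together with random shifts $p$ and a random variable $\Pi^\circ$ such that the following hold.*

(a) *The law of $\Pi^\circ$ depends on $n$ and $r$ but not on $\Gamma$. With probability at least $1-\beta$,*
$$|\Pi^\circ-(210-13\kappa)T|\le Cn^{20}K.$$

(b) *With probability at least $1-\beta$,*
$$\Big|\Pi-\Pi^\circ-\frac{\kappa K}{4}\big(2-h(p)\big)\Big|\le \frac K{10}.$$

(c) *The vector $p$ is independent of $\Pi^\circ$. It takes each value in $\{0,\Delta,2\Delta\}^I$ with probability at least $\exp(-CK/n^{28})$.*

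The proof is in Section A.2. The fluctuations of $\Pi^\circ$ by an amount of order $K$ are far more likely than a correct guess. We get around this by choosing $B$ in the tail of $\Pi^\circ$, where a gain of order $K$ in the peak outweighs the cost of guessing.

THEOREM 4.3. *Fix $\alpha\in(0,1)$. For the network $\mathcal N^*$, the following problem is NP-hard under polynomial-time Turing reductions: given $B$ in unary and a state $x$ with $|x|<B$, approximate $J_B(x)$ within a factor $\exp(B^{1-\alpha})$.*

PROOF. Take $r\ge67/\alpha$. Let $\Gamma_0$ be the complete graph on four vertices, drawn on the same grid. It is planar and not 3-colorable. Put $k=K/10$, $\Phi(y)=P(\Pi^\circ\ge y)$, and
$$\varrho(\Gamma)=\max_{140T\le B\le170T}\ \frac{J_{B+2k}(x_\Gamma)}{J_B(x_{\Gamma_0})+2\beta}.$$

If $\Gamma$ is not 3-colorable, Lemma 4.1 and Proposition 4.2(b) give
$$\Phi(B+k)-\beta\le J_B(x_\Gamma)\le\Phi(B-k)+\beta.\tag{3}$$
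The same bounds hold for $\Gamma_0$, with the same $\Phi$. Hence
$$J_{B+2k}(x_\Gamma)\le\Phi(B+k)+\beta\le J_B(x_{\Gamma_0})+2\beta,$$
and $\varrho(\Gamma)\le1$.

Now let $\Gamma$ be 3-colorable, and put $w=CK/n^{28}$. Since $\kappa K/4\ge9k$, Lemma 4.1 and Proposition 4.2(b) and (c) give
$$J_{B+2k}(x_\Gamma)\ge e^{-w}\,\Phi(B-6k)-\beta.\tag{4}$$
By Proposition 4.2(a), the nonincreasing function $\Phi+3\beta$ falls from at least $1/2$ to at most $4\beta$ across an interval of length $O(n^{20}K)$ near $158T$. Cover this interval by $O(n^{20})$ steps of length $5k$. For at least one step, that is, for some integer $B\in[140T,170T]$,
$$\Phi(B-6k)+3\beta\ge e^{g}\big(\Phi(B-k)+3\beta\big),\qquad g=cK/n^{26}.$$
Combining this with (4), and then with (3) for $\Gamma_0$, yields
$$J_{B+2k}(x_\Gamma)\ge(e^{g-w}-2)\big(\Phi(B-k)+3\beta\big)\ge(e^{g-w}-2)\big(J_B(x_{\Gamma_0})+2\beta\big).$$
Thus $\varrho(\Gamma)\ge\exp(K/n^{27})$ for large $n$.

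Polynomially many calls to an approximation algorithm determine $\varrho(\Gamma)$ within a factor $\exp\big(2(171T)^{1-\alpha}\big)$. We have $T=20n^{r+40}$ and $(r+40)(1-\alpha)<r-27$. Therefore $T^{1-\alpha}=o(K/n^{27})$, and the two cases can be distinguished. □

COROLLARY 4.4. *Fix $\alpha\in(0,1)$ and consider $\mathcal N^*$.*

(a) *Unless* NP $\subseteq$ BPP, *no randomized algorithm running in time polynomial in $B$ approximates $J_B(x)$ within a factor $\exp(B^{1-\alpha})$ with probability at least $2/3$ for every $B$ and every $|x|<B$.*

(b) *Unless* NP $\subseteq$ P/poly, *no family of Boolean circuits, one for each $B$ and of size polynomial in $B$, approximates $J_B$ to this accuracy at all states.*

PROOF. Use the algorithm, with its error probability reduced by taking medians, or the circuits, to answer the calls in the preceding reduction. □

## 5. LIMITATIONS AND OPEN PROBLEMS

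Theorem 3.3 is a complexity result, and we report no experiments. Its tables are filled in exactly, and their size grows quickly with $d$. Learning them by TD methods on the staggered chain may be more practical, but we have not analyzed this. Networks with feedback are not covered.

Theorem 4.3 concerns the value function at all states. The hard states are reachable but highly atypical, so the theorem does not show that $J_B(\emptyset)$ is hard to estimate. Nor does it show that every network with a cycle is hard. Whether $J_B(\emptyset)$ can be estimated in polynomial time for every fixed stable feedforward FIFO network is left open.

## APPENDIX

### A.1 Proof of Lemma 2.2(c)

Number the stations so that every routing edge leads to a larger index. Let $W_j(x)$ be the expected service that the customers now in the network have yet to receive at station $j$. Then
$$c|x_j|\le W_j(x)\le C\sum_{i\le j}|x_i|.$$
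The generator $\mathcal L$ of the continuous-time chain satisfies $\mathcal LW_j=\rho_j-\mathbf 1\{x_j\text{ is nonempty}\}$. For $Q=\sum_j\theta^jW_j^2$ with $\theta\in(0,1)$, it follows that
$$\mathcal LQ=2\sum_j\theta^jW_j\big(\rho_j-\mathbf 1\{x_j\text{ is nonempty}\}\big)+O(1).$$
A busy station contributes at most $-c\theta^j|x_j|$. An idle one contributes at most $C\theta\sum_{i<j}\theta^i|x_i|$. For a small fixed $\theta$, we obtain $\mathcal LQ\le-c|x|+C$.

The function $\sqrt Q$ is comparable to $|x|$ and has bounded jumps. By concavity, $\mathcal L\sqrt Q\le\mathcal LQ/(2\sqrt Q)\le-c$ outside a finite set. Since the jump rates are bounded, $e^{a\sqrt Q}$ satisfies a geometric drift condition for the jump chain outside that set, for small $a>0$. The state $\emptyset$ is reachable from every state. The geometric drift criterion [Meyn and Tweedie 1993, Chapter 15] therefore gives $E_xe^{c\tau_0}\le Ce^{a\sqrt{Q(x)}}\le e^{CB}$. Markov's inequality completes the proof. □

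### A.2 Proof of Proposition 4.2

Put $\eta=K/n$ and $z=n^{20}K$. Note that $R=4L/\eta$, $N=o(z)$ and $z=o(T)$. Constants in $O(\cdot)$ are absolute.

We use two standard facts. First, consider at most $\ell$ independent variables with uniformly exponential tails. By the maximal Bernstein inequality, all their partial sums stay within $y$ of their means, except with probability $2\exp(-c\min(y,y^2/\ell))$. Second, at an initially empty FIFO station, a customer arriving at time $a$ leaves at time
$$\sup_{t\le a}\ \big(t+\text{work arriving in }[t,a]\big).\tag{5}$$

**Step 1: Construction and the law of the shifts.** Generate potential service completions at U and V by one Poisson process of rate $4$, assigning each point to U or V by a fair coin. Give each customer independent service requirements at S, D, G and H. Extend the stream of light customers to negative times; the extension is used only in Step 5.

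Let $Y(t)$ be the number of external arrivals to U and V by time $t$, minus the number of points of the rate $4$ process. Let $t_S$ be the time at which S finishes its initial customers. Then $Y$, $t_S$ and the coins are mutually independent.

Let $\xi(a)$ be the number of U-coins before the $a$th V-coin. This is a random walk with geometric increments of mean $1$. The initial customer in position $b$ of U is released before the one in position $a$ of V exactly when $b\le\xi(a)$. Define $p_i$ as half the number of spacers of cell $i$ released before its pattern begins, rounded down. Thus $p$ is a function of the coins.

If $\xi(a_i)=a_i+2\Delta Rc_i$ with $c_i\in\{0,1,2\}$, then $p_i=\Delta c_i$. Prescribing these values fixes $I$ independent increments of $\xi$. Each is taken over $a\in\{M/2,M\}$ steps and must equal $a+y$ for some $|y|\le4\Delta R$. By Stirling's formula, this has probability
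$$\binom{2a+y-1}{a-1}2^{-2a-y}\ge c\,a^{-1/2}e^{-Cy^2/a}.$$
Since $\Delta R=O(n^4K)$ and $I\le2n^2$, the product is at least $\exp(-CK/n^{28})$. This is the bound in (c).

**Step 2: A good event.** Call the $2N$ spacers and pattern customers, in their order of release, the *word*. Let $\mathcal E$ be the event that all of the following hold.

(E1) $|\xi(a)-a|\le M/8$ for $a\le T$, and $\xi(a_i+2L)-\xi(a_i)\le4L$ for all $i$.

(E2) Along the sequence formed by the initial loaders of S, the word and the trailer, partial sums of service requirements stay within $\eta$ of their means. This is required for S, for D, and for G separately over direct and echo customers. Also, $|Y(t_S+s)-Y(t_S)+\kappa s|\le\eta$ for $0\le s\le3N$.

(E3) Each arrival stream, and the stream of potential completions at each of U and V, stays within $z$ of its mean up to time $1000T$. The first $20000T$ partial sums of service times also stay within $z$ of their means in each of these sequences: the successive services at U and at V, and, at each other station, the initial blockers of S, the initial heavy customers, and the external arrivals of each type.

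(E4) For each $j\le T$, the total S-requirement of the first $j$ initial heavy customers exceeds the total G-requirement of the first $j-1$ by at most $N/4$.

Apply Bernstein's inequality to (E1)–(E3), conditioning on the coins in (E2). The weakest exponent is of order $\eta^2/N\ge K/(96n^5)$. Event (E4) concerns the maximum of a random walk with negative drift, and fails with probability at most $Ce^{-cN}$. Hence $P(\mathcal E)\ge1-\beta$ for large $n$.

All pathwise statements below are made on $\mathcal E$. On this event, $t_S=3T+O(z)$. The word, the trailer and the initial heavy customers reach S before time $2T$, so S serves them without idling. Stations U and V remain busy with their initial customers until after time $29T$. In particular, no external arrival to U or V moves downstream before then.

**Step 3: The word is nearly ideal.** For large $n$, both $2L$ and $4\Delta R$ are at most $M/8$. By (E1), $\xi$ lies in $[a_i-M/8,\ a_i+M/4]$ throughout the release of pattern $i$. That pattern therefore follows all spacers of earlier cells and precedes all spacers of later cells. Similarly, the trailer follows all spacers. Thus the cells reach S consecutively and in order, followed by the trailer and the heavy customers.

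By (E1) again, at most $4L/R+1=\eta+1$ spacers fall inside a pattern. Each cell is consequently obtained from its ideal form by moving at most $\eta+2$ customers. The cell boundaries are exact, so these errors do not accumulate. In every prefix, the word and the ideal word for $p$ contain the same number of customers of each type, up to $O(\eta)$.

**Step 4: Station G computes $h(p)$.** In this step, measure time from $t_S$. The $j$th customer to reach D arrives at time $-L+j/2+O(\eta)$ if $j\le2L$. Each pair contributes one customer to D, so for larger $j$ the arrival time is $j-2L+O(\eta)$. Every mean service time at D is $1$. By (5), the $j$th customer leaves D at time $j-L+O(\eta)$. Hence D delays every customer of the word that visits it by $L+O(\eta)$.

By time $t\in[L,N]$, station G has therefore received the direct customers in a prefix of the word of length $2t+O(\eta)$. It has also received the echo customers in a prefix of length $2(t-L)+O(\eta)$. By Step 3, (E2) and the telescoping sums in (2), the work received is
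$$(t-L)-\frac K4\big(f_p(t)+f'_p(t-L)\big)+O(\eta).$$
Before time $L$ it is $O(\eta)$. For $t\in[N,2N]$ the trailer is arriving, and the work received from the word and the trailer is
$$(N-L)+\tfrac32(t-N)+O(\eta).$$
Let $t_G$ be the absolute time at which G finishes the trailer. Substituting these expressions in (5) gives
$$t_G-t_S=\frac{5N}2+\frac K4h(p)+O(\eta).\tag{6}$$
By (E2),
$$Y(t_G)=Y(t_S)-\kappa\Big(\frac{5N}2+\frac K4h(p)\Big)+O(\eta).\tag{7}$$

Station D empties at relative time $N+L+O(\eta)$. At time $t_G$, the only customers outside U and V are thus the $T$ initial heavy customers and some light customers. Station S finished the trailer at relative time $2N+O(\eta)$. By (6) and (E4), station G serves all $T$ heavy customers from time $t_G$ without idling.

**Step 5: The reference variable.** Define an auxiliary system on the whole probability space. In it, H starts empty at time $t_G-T$ and receives the light stream. Station G serves the $T$ initial heavy customers without interruption from time $t_G$ and passes them to H. Let $A(s)$ be the number of these heavy customers who have not left H by time $t_G+s$, plus the number of light customers then at H. Put
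$$Z=\sup_{0\le s\le20T}\big(A(s)+Y(t_G+s)-Y(t_G)\big),$$
$$\Pi^\circ=120T+Y(t_S)-\kappa\Big(\frac{5N}2+\frac K2\Big)+Z.$$

The time $t_G$ does not depend on the light stream. Nor does it depend on the G- and H-requirements of the initial heavy customers, since these customers follow the trailer on the same FIFO route. Reveal the coins, the types of the arrivals to U and V, and all remaining requirements at S, D and G at time zero. Then $t_G\ge t_S$ is a stopping time for the Poisson processes that make up $Y$.

By the strong Markov property and the stationarity of the light stream, $Z$ is independent of the pair formed by the coins and $Y(t_S)$. Its law depends only on $T$. Also, $Y(t_S)$ is independent of the coins, and its law depends only on $T$ and $L$. This proves the assertions about laws and independence in (a) and (c).

On $\mathcal E$, the auxiliary workload at H at time $t_G$ is $O(z)$. The work arriving in the next $s$ time units is $s/2+\frac{19}2\min(s,T)+O(z)$. By (5), a customer arriving at $t_G+s$ leaves at $t_G+\varphi(s)+O(z)$, where
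$$\varphi(s)=\max\big\{s,\ s/2+\tfrac{19}2\min(s,T)\big\}.$$
The slope of $\varphi$ is at least $1/2$, so its inverse is Lipschitz. Counting arrivals and departures gives, up to $O(z)$,
$$A(s)=\begin{cases}T+8.9\,s,&0\le s\le10T,\\ 190T-10s,&10T\le s\le19T,\\ 0,&19T\le s\le1000T-t_G.\end{cases}$$
Since $0<\kappa<8.9$, it follows that $Z=(90-10\kappa)T+O(z)$. Together with $Y(t_S)=-3\kappa T+O(z)$, this gives $\Pi^\circ=(210-13\kappa)T+O(z)$, which completes (a).

**Step 6: The population peak.** The actual station H is empty at some moment in $[t_G-T,t_G]$, because its workload at the start is $O(z)$ and only $T/2+O(z)$ further work arrives. From that moment until time $29T$, it agrees with the auxiliary system. Since $t_G+20T<24T$, the total population at time $t_G+s$, for $0\le s\le20T$, is exactly
$$120T+Y(t_G+s)+A(s).$$
The network has not yet emptied, because U is still busy. By (7), the largest population on this interval is
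$$\Pi^\circ+\frac{\kappa K}4\big(2-h(p)\big)+O(\eta),\tag{8}$$
and this exceeds $150T$.

It remains to exclude a higher peak at other times. By (E3), the customers present initially or arriving by time $1000T$ require less than $600T$ of service in total. Some server works whenever the network is nonempty, so the network empties before time $1000T$.

By that time, at most $T/500$ customers have arrived at U and V, and they bring at most $T/50$ work to H. Outside $[t_G,t_G+20T]$, the workload at H is therefore at most $T/50+O(z)$. The light customers waiting at H are consecutive in their stream, so by (E3) there are fewer than $T$ of them. The population at such times is at most $|x_\Gamma|+T/500+T<130T$.

Hence $\Pi$ equals (8). Since $\eta=K/n$, the error is at most $K/10$ for large $n$. This proves (b). □

## REFERENCES

BLANCHET, J. 2013. Optimal sampling of overflow paths in Jackson networks. *Math. Oper. Res. 38*, 698–719.

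BOUILLARD, A., JOUHET, L., AND THIERRY, E. 2010. Tight performance bounds in the worst-case analysis of feed-forward networks. In *Proceedings of IEEE INFOCOM*.

CHANDY, K. M. AND MISRA, J. 1979. Distributed simulation: A case study in design and verification of distributed programs. *IEEE Trans. Softw. Eng. 5*, 440–452.

CHANG, C.-S., HEIDELBERGER, P., JUNEJA, S., AND SHAHABUDDIN, P. 1994. Effective bandwidth and fast simulation of ATM intree networks. *Perform. Eval. 20*, 45–65.

CHENG, X. AND WEARE, J. 2024. The surprising efficiency of temporal difference learning for rare event prediction. In *Advances in Neural Information Processing Systems*. arXiv:2405.17638.

DABROWSKI, A., LEE, J., AND MCDONALD, D. 2009. Large deviations of multiclass M/G/1 queues. *Canad. J. Statist. 37*.

DUPUIS, P., SEZER, A. D., AND WANG, H. 2007. Dynamic importance sampling for queueing networks. *Ann. Appl. Probab. 17*, 1306–1346.

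DUPUIS, P. AND WANG, H. 2009. Importance sampling for Jackson networks. *Queueing Syst. 62*, 113–157.

ELGOT, C. C. AND MEZEI, J. E. 1965. On relations defined by generalized finite automata. *IBM J. Res. Develop. 9*, 47–68.

GAMARNIK, D. 2007. On the undecidability of computing stationary distributions and large deviation rates for constrained random walks. *Math. Oper. Res. 32*, 257–265.

GAMARNIK, D. AND KATZ, D. 2009. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Ann. Appl. Probab. 19*, 2008–2037.

GAREY, M. R., JOHNSON, D. S., AND STOCKMEYER, L. 1976. Some simplified NP-complete graph problems. *Theoret. Comput. Sci. 1*, 237–267.

GLASSERMAN, P. AND KOU, S. 1995. Analysis of an importance sampling estimator for tandem queues. *ACM Trans. Model. Comput. Simul. 5*, 22–42.

KARP, R. M., LUBY, M., AND MADRAS, N. 1989. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms 10*, 429–448.

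MEYN, S. P. AND TWEEDIE, R. L. 1993. *Markov Chains and Stochastic Stability*. Springer-Verlag, London.

PAPADIMITRIOU, C. H. AND TSITSIKLIS, J. N. 1999. The complexity of optimal queuing network control. *Math. Oper. Res. 24*, 293–305.

PAREKH, S. AND WALRAND, J. 1989. A quick simulation method for excessive backlogs in networks of queues. *IEEE Trans. Automat. Contr. 34*, 54–66.

PEARL, J. 1988. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, San Mateo, CA.

RANDHAWA, R. S. AND JUNEJA, S. 2004. Combining importance sampling and temporal difference control variates to simulate Markov chains. *ACM Trans. Model. Comput. Simul. 14*, 1–30.

ROSENSTIEHL, P. AND TARJAN, R. E. 1986. Rectilinear planar layouts and bipolar orientations of planar graphs. *Discrete Comput. Geom. 1*, 343–353.

TAMASSIA, R. AND TOLLIS, I. G. 1986. A unified approach to visibility representations of planar graphs. *Discrete Comput. Geom. 1*, 321–341.
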